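\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\E}{{\mathbf E}}
\newcommand{\1}{{\mathbf 1}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\hp}{{\hat p}}
\newcommand{\btheta}{{\boldsymbol \theta}}
\newcommand{\alghf}{\textit{Heats-and-Final}}

\title{\bfseries A Short Proof of the PAC Bounds for\\
Battling Bandits in the Plackett-Luce Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the probably approximately correct (PAC) \emph{Battling-Bandit}
problem of Saha and Gopalan. A learner repeatedly offers $k$ out of $n$ items,
sees the top $m$ entries of a Plackett-Luce ranking of them, and must name an
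$\epsilon$-optimal item with probability at least $1-\delta$. Their main result
places the sample complexity between
$\Omega\big(\frac{n}{m\epsilon^2}\ln\frac1\delta\big)$ and
$O\big(\frac{n}{m\epsilon^2}\ln\frac k\delta\big)$. We give a short proof of both
bounds, for all subset sizes and ranking lengths at once, from one elementary
lemma each. The lower bound counts how often each item appears in the feedback.
The upper bound runs a binary knockout tournament whose matches are played side
by side within a subset. The same two lemmas also close the gap between the
bounds: the sample complexity is
$\Theta\big(\frac{n\ln(1/\delta)+k\ln k}{m\epsilon^2}\big)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a dueling bandit, a learner looks for the best of $n$ items by comparing two
at a time \citep{Yue12}. In a battling bandit it compares $k$ at a time, and is
told either the winner (WI feedback) or the first $m$ items in order (TR
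feedback). \citet{SG19} showed that under the Plackett-Luce (PL) model the number
of rounds needed to find an $\epsilon$-optimal item with confidence $1-\delta$ is
\begin{equation}
\label{eq:main}
\Omega\Big(\frac{n}{m\epsilon^2}\ln\frac1{2.4\delta}\Big)
\qquad\text{and}\qquad
O\Big(\frac{n}{m\epsilon^2}\ln\frac k\delta\Big).
\end{equation}
For $m=1$ they also removed the $\ln k$ when sets of fewer than $k$ items may be
played. So larger subsets do not speed up learning in the worst case, while
longer rankings speed it up in proportion to their length.

Our aim is a simpler proof of these statements, with no restriction on the PL
weights. The contributions are as follows.

\begin{enumerate}
\item We prove the lower bound, with its original constant
(Theorem~\ref{thm:lb}). The original argument computes a divergence for each
subset on the hard instances, and then follows it through the positions of a
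ranking. We replace both steps by one inequality, valid on every instance: the
information gathered about an item's weight is bounded in proportion to the
number of times the item is \emph{listed} in the feedback
(Lemma~\ref{lem:info}). A round lists $m$ items, so $k$ never enters the proof.

\item We prove all the upper bounds with one algorithm and one estimate
(Theorem~\ref{thm:ub} and Lemma~\ref{lem:maximin}). The original TR analysis uses
a coupling, a Chernoff bound on appearance counts, a two-case analysis of a
threshold rule, and a stochastic triangle inequality. Variable set sizes need a
further median elimination argument. We apply Hoeffding's inequality once, select
winners by a rule that has no threshold, and measure losses by differences of
weights, which simply add.

\item The shorter proof gives the stronger upper bound
$O\big(\frac{n\ln(2/\delta)+k\ln k}{m\epsilon^2}\big)$, and a second use of
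Lemma~\ref{lem:info} shows that it is tight (Section~\ref{sec:exact}). This
decides the conjecture of \citet[Remarks 4 and 7]{SG19} that the upper bound in
\eqref{eq:main} is the true rate: it holds for $n=O(k)$ and fails in general.
Section~\ref{sec:exact} is not needed for \eqref{eq:main}.
\end{enumerate}

\textbf{Related Work:}
The closest work is \citet{SG19}, which we cite with the numbering of its arXiv
version. From it we take the hard instances, the use of rank-breaking
\citep{APX14} in this problem, and the observation that the best item of a subset
is listed with probability at least $m/k$. We assume none of its results. Its
group elimination scheme and its divergence calculation were later extended to
instance-dependent bounds \citep{SG20a} and to other random utility models
\citep{SG20b}; the upper bounds there keep the factor $\ln\frac k\delta$. So does
the bound of \citet{RLS18}, who treat winner feedback when the ratios of the
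weights are bounded.

Spending more samples per survivor as the field shrinks is the idea behind median
elimination \citep{EMM06}. Our heats adapt the pairwise \textsc{Knockout}
algorithm of \citet{FOPS17}, which already settles $k=2$. Our selection rule is
the maximin rule of voting theory \citep{Simpson69,Kramer77}. The change of
measure follows the usual pattern for bandits \citep{KCG16}. Counting successes
in place of trials has a precedent in \citet{RLS19}, who obtain lower bounds for
exact ranking from a coin-tossing problem in which only heads are counted.
Lemma~\ref{lem:info} does such accounting directly in the PL model.

\section{Preliminaries}
\label{sec:prelims}

{\bf Notation.} Write $[n]=\{1,\ldots,n\}$, $\1(\cE)$ for the indicator of an
event $\cE$, and $kl(x,y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$. We quote two
standard facts. The first is the inequality of \citet{Hoeffding63}: if
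$X\sim\mathrm{Bin}(N,p)$ with $N\ge1$, and $\gamma>0$, then
$Pr(X/N\le p-\gamma)\le e^{-2\gamma^2N}$. The second is numerical
\citep[Equation (3)]{KCG16}: for $0<\delta\le\frac12$, $x\ge1-\delta$ and
$y\le\delta$,
\begin{equation}
\label{eq:kl}
kl(x,y)\ \ge\ kl(1-\delta,\delta)\ \ge\ \ln\frac1{2.4\delta}.
\end{equation}

\subsection{The Plackett-Luce (PL) Model}

A PL instance is a vector of positive weights
$\btheta=(\theta_1,\ldots,\theta_n)$. A \emph{draw} from $U\subseteq[n]$ returns
$i\in U$ with probability $\theta_i/\sum_{j\in U}\theta_j$. A \emph{top-$m$ list}
of a set $S$ records, in order, $m$ successive draws from $S$ without
replacement. We put $p_{ij}=\theta_i/(\theta_i+\theta_j)$. Multiplying all the
weights by a constant changes none of these probabilities.

\subsection{Rank-Breaking and the Maximin Winner}

Say that $i$ \emph{beats} $j$ in a list if $i$ is listed and $j$ is either listed
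later or absent. Given several lists of $S$, let $w_{ij}$ be the number in which
$i$ beats $j$. Put $\hp_{ij}=w_{ij}/(w_{ij}+w_{ji})$, reading $0/0$ as $\frac12$,
so that $\hp_{ij}+\hp_{ji}=1$. The \emph{maximin winner} of a set $B\subseteq S$
with $|B|\ge2$ is
\[
c\in\underset{i\in B}{\arg\max}\ \min_{j\in B\setminus\{i\}}\hp_{ij},
\]
with ties broken arbitrarily. When $B$ is a pair, this is its majority winner.

\begin{lem}[The maximin winner is nearly the heaviest]
\label{lem:maximin}
Let all weights be at most $1$. Let $|S|=k$, let $b$ be a heaviest item of $S$,
and let $b\in B\subseteq S$ with $|B|\ge2$. If $c$ is the maximin winner of $B$
on $t$ independent top-$m$ lists of $S$, then for $0<\gamma\le\frac12$,
\[
Pr(\theta_c\le\theta_b-8\gamma)\ \le\ (|B|-1)\,e^{-\gamma^2tm/k}.
\]
\end{lem}

\begin{proof}
Fix $j\in B\setminus\{b\}$, and let $\pi$ be the probability that a list contains
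$b$ or $j$. A draw from $r$ items of $S$ that include $b$ returns $b$ with
probability at least $1/r$. Hence
\[
1-\pi\ \le\prod_{r=k-m+1}^{k}\Big(1-\frac1r\Big)=1-\frac mk .
\]
Given that a draw is the first of its list to land in $\{b,j\}$, it returns $b$
with probability $p_{bj}$, whatever was drawn before. So $N=w_{bj}+w_{jb}$ is
$\mathrm{Bin}(t,\pi)$, and given $N$, $w_{bj}$ is $\mathrm{Bin}(N,p_{bj})$. Apply
Hoeffding's inequality given $N$ (the bound is trivial if $N=0$), and use
$1-e^{-2\gamma^2}\ge\gamma^2$:
\[
Pr(\hp_{bj}\le p_{bj}-\gamma)\ \le\ \E\big[e^{-2\gamma^2N}\big]
=\big(1-\pi(1-e^{-2\gamma^2})\big)^t\ \le\ e^{-\gamma^2tm/k}.
\]
Suppose that none of these $|B|-1$ events occurs, and that $c\ne b$. Since every
$p_{bj}\ge\frac12$,
\[
\hp_{cb}\ \ge\min_{j\in B\setminus\{c\}}\hp_{cj}
\ \ge\min_{j\in B\setminus\{b\}}\hp_{bj}\ >\ \tfrac12-\gamma .
\]
Thus $p_{bc}<\hp_{bc}+\gamma<\frac12+2\gamma$, and
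$\theta_b-\theta_c=2(\theta_b+\theta_c)(p_{bc}-\frac12)<8\gamma$.
\end{proof}

\section{Problem Setup}
\label{sec:setup}

Fix $2\le k\le n$ and an instance $\btheta$ unknown to the learner. In each round
the learner plays a set $S\subseteq[n]$ of exactly $k$ items. It may choose $S$
using all earlier observations and its own randomness.

\subsection{Feedback models}

Under \textbf{top-$m$ ranking (TR)} feedback, where $1\le m\le k$, playing $S$
returns a fresh top-$m$ list of $S$. The case $m=1$ is \textbf{winner information
(WI)} and the case $m=k$ is \textbf{full ranking (FR)}. Neither needs separate
treatment.

\subsection{Performance Objective: Correctness and Sample Complexity}

Let $0<\epsilon\le\frac12$ and $0<\delta\le1$, and let $i^*$ be a heaviest item.
An item $i$ is \emph{$\epsilon$-optimal} if $p_{ii^*}>\frac12-\epsilon$. We write
$\tau$ for the number of rounds an algorithm plays and $I$ for its output. The
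algorithm is \emph{$(\epsilon,\delta)$-PAC} if, on every instance, $\tau$ is
almost surely finite and $I$ is $\epsilon$-optimal with probability at least
$1-\delta$. Its \emph{sample complexity} on $\btheta$ is $\E_\btheta[\tau]$. Our
upper bound allows tied weights, and our lower bounds use only instances with a
unique heaviest item.

\section{Analysis with Top Ranking (TR) feedback}
\label{sec:tr}

This section proves the two halves of \eqref{eq:main} for every $1\le m\le k$.

\subsection{Lower Bound for Top-$m$ Ranking (TR) feedback}

Let $W_a$ be the number of rounds in which item $a$ is listed, so that
$\sum_aW_a=m\tau$.

\begin{lem}[Information is bounded by the number of listings]
\label{lem:info}
Let $\btheta'$ be obtained from $\btheta$ by multiplying one weight $\theta_a$ by
$\lambda>0$. Suppose an algorithm stops almost surely on both instances and
$\E_\btheta[\tau]<\infty$. Then for every event $\cE$ determined by its run,
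\[
kl\big(Pr_\btheta(\cE),Pr_{\btheta'}(\cE)\big)\ \le\
\frac{(\lambda-1)^2}{\lambda}\,\E_\btheta[W_a].
\]
\end{lem}

\begin{proof}
View the run as a sequence of single draws. Let $q_s$ be the probability under
$\btheta$ that draw $s$ returns $a$, given everything before it; $q_s=0$ if $a$
is unavailable or the run has ended. Then
$\E_\btheta[\sum_sq_s]=\E_\btheta[W_a]$.

Passing to $\btheta'$ multiplies the weight of $a$ by $\lambda$, and the total
weight available at draw $s$ by $1+(\lambda-1)q_s$. The algorithm's own choices
have the same conditional law on both instances. So the log-likelihood ratio of
the run, of $\btheta$ against $\btheta'$, is
\[
L=\sum_s\ln\big(1+(\lambda-1)q_s\big)-W_a\ln\lambda .
\]
It is integrable, as $|L|\le m\tau|\ln\lambda|$. From $\ln(1+x)\le x$ and
$\ln\lambda\ge1-\frac1\lambda$ we get
\[
\E_\btheta[L]\ \le\ (\lambda-1-\ln\lambda)\,\E_\btheta[W_a]
\ \le\ \frac{(\lambda-1)^2}{\lambda}\,\E_\btheta[W_a].
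\]
Finally, $Pr_{\btheta'}(\cE)=\E_\btheta[e^{-L}\1(\cE)]$, so Jensen's inequality
conditioned on $\cE$ gives
$\E_\btheta[L\,\1(\cE)]\ge
Pr_\btheta(\cE)\ln\frac{Pr_\btheta(\cE)}{Pr_{\btheta'}(\cE)}$.
Add the same inequality for the complement of $\cE$.
\end{proof}

\begin{thm}[Lower bound on Sample Complexity with TR feedback]
\label{thm:lb}
Let $\epsilon\in(0,\frac1{\sqrt8}]$ and $\delta\in(0,1]$. There is an instance
$\btheta$ on which every $(\epsilon,\delta)$-PAC algorithm has
\[
\E_\btheta[\tau]\ \ge\ \frac{n-1}{256\,m\epsilon^2}\ln\frac1{2.4\delta}.
\]
\end{thm}

\begin{proof}
Put $R=\frac{1+2\epsilon}{1-2\epsilon}$ and $\btheta=(R,1,\ldots,1)$. For
$a\ne1$, let $\btheta^a$ be $\btheta$ with the weight of $a$ raised to $R^2$.
Since $\frac1{1+R}=\frac12-\epsilon$, the only $\epsilon$-optimal item is $1$ in
$\btheta$ and $a$ in $\btheta^a$. For $\lambda=R^{\pm2}$,
\begin{equation}
\label{eq:R}
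\frac{(\lambda-1)^2}{\lambda}=\Big(R-\frac1R\Big)^2
=\Big(\frac{8\epsilon}{1-4\epsilon^2}\Big)^2\le256\epsilon^2 .
\end{equation}
We may assume $\delta\le\frac12$ and $\E_\btheta[\tau]<\infty$, since otherwise
there is nothing to prove. Lemma~\ref{lem:info} with $\btheta'=\btheta^a$ and
$\cE=\{I=1\}$, together with \eqref{eq:kl}, gives
$256\epsilon^2\,\E_\btheta[W_a]\ge\ln\frac1{2.4\delta}$. Sum over $a\ne1$ and use
$\sum_aW_a=m\tau$.
\end{proof}

\subsection{Algorithm for Top-$m$ Ranking (TR) feedback}

{\bf Design of the algorithm.} One batch of lists of a $k$-set can decide
$\lfloor k/2\rfloor$ disjoint matches at once. A match between two light items
may receive no data at all. This does no harm, because the only match that
matters is that of the heaviest survivor, and Lemma~\ref{lem:maximin} applies to
it. \alghf\ (Algorithm~\ref{alg:hf}) runs such heats until the survivors fit into
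one set, and then returns the maximin winner of that set.

\begin{algorithm}[H]
\caption{\alghf}
\label{alg:hf}
\begin{algorithmic}[1]
\STATE {\bfseries Initialize:} $A\leftarrow[n]$, \ $\ell\leftarrow1$, \
$t\leftarrow\big\lceil\frac{256k}{m\epsilon^2}\ln\frac3\delta\big\rceil$, \
$t'\leftarrow\big\lceil\frac{64k}{m\epsilon^2}\ln\frac{2k}\delta\big\rceil$
\WHILE{$|A|>k$}
\STATE Pick $\lfloor|A|/k\rfloor$ disjoint $k$-subsets of $A$, and
$\lfloor k/2\rfloor$ disjoint pairs within each
\STATE Play each of these $k$-subsets $\ell^5t$ times \hfill(heat $\ell$)
\STATE In each pair keep the majority winner and delete the other item from $A$
\STATE $\ell\leftarrow\ell+1$
\ENDWHILE
\STATE Pick a $k$-set $S$ with $A\subseteq S\subseteq[n]$ and play it $t'$ times
\hfill(final)
\STATE {\bfseries Output:} the maximin winner of $S$ on these $t'$ lists
\end{algorithmic}
\end{algorithm}

\begin{thm}[\alghf: Correctness and Sample Complexity with TR]
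\label{thm:ub}
Algorithm~\ref{alg:hf} is $(\epsilon,\delta)$-PAC, and on every run
\[
\tau=O\Big(\frac{n\ln(2/\delta)+k\ln k}{m\epsilon^2}\Big).
\]
In particular, as $2\le k\le n$, its sample complexity is
$O\big(\frac{n}{m\epsilon^2}\ln\frac k\delta\big)$.
\end{thm}

\begin{proof}
A heat deletes
$\lfloor|A|/k\rfloor\lfloor k/2\rfloor\ge\frac{|A|}{2k}\cdot\frac k3=\frac{|A|}6$
items. Therefore
\[
\tau\ \le\ \frac{nt}k\sum_{\ell\ge1}\ell^5\Big(\frac56\Big)^{\ell-1}+t'
=O\Big(\frac{nt}k+t'\Big),
\]
which is the stated bound.

For correctness, scale the weights so that $\theta_{i^*}=1$. Condition on the
history before heat $\ell$, and let $b$ be a heaviest item of $A$. If $b$ is in
no pair, it survives. Otherwise it is a heaviest item of its $k$-subset, and
Lemma~\ref{lem:maximin} applies with $B$ its pair and
$\gamma=\frac{\epsilon}{16\ell^2}$. So the largest weight in $A$ drops by less
than $\frac{\epsilon}{2\ell^2}$, except with probability at most
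$e^{-\gamma^2\ell^5tm/k}\le(\delta/3)^\ell$.

In the final, apply the lemma with $B=S$ and $\gamma=\frac\epsilon8$. Except with
probability at most $\frac\delta2$, it gives
$\theta_I>\max_{i\in S}\theta_i-\epsilon\ge\max_{i\in A}\theta_i-\epsilon$.

The failure probabilities add up to at most
$\sum_{\ell\ge1}(\delta/3)^\ell+\frac\delta2\le\delta$. If nothing fails, then
$\theta_I>1-\sum_{\ell\ge1}\frac\epsilon{2\ell^2}-\epsilon>1-2\epsilon$, and so
$p_{Ii^*}=\frac{\theta_I}{1+\theta_I}\ge\frac{\theta_I}2>\frac12-\epsilon$.
\end{proof}

\begin{rem}
The proof of \eqref{eq:main} is now complete. Theorem~\ref{thm:lb} contains
Theorems 2 and 10 and Corollary 11 of \citet{SG19}. Theorem~\ref{thm:ub} attains,
with a single algorithm, the sample complexities that their Theorems 4, 6, 13 and
14 obtain with four.
\end{rem}

\section{Dependence on the Subset Size}
\label{sec:size}

\subsection{Winner Information (WI) feedback with sets of variable size}

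\citet[Theorem 8]{SG19} also treat WI feedback when any set of $2$ to $k$ items
may be played. This variant needs no further work.

\begin{cor}[Sample Complexity with WI and variable set sizes]
In this variant there is an $(\epsilon,\delta)$-PAC algorithm with sample
complexity $O\big(\frac n{\epsilon^2}\ln\frac2\delta\big)$, and the lower bound of
Theorem~\ref{thm:lb} holds with $m=1$.
\end{cor}

\begin{proof}
Run Algorithm~\ref{alg:hf} with $k=2$ and $m=1$. For the lower bound, the proofs
of Lemma~\ref{lem:info} and Theorem~\ref{thm:lb} make no use of the sizes of the
sets played.
\end{proof}

\subsection{The exact rate for sets of fixed size}
\label{sec:exact}

When exactly $k$ items must be played, the term $k\ln k$ in Theorem~\ref{thm:ub}
cannot be removed. To see this we use Lemma~\ref{lem:info} in the opposite
direction.

\begin{thm}[Optimal Sample Complexity with TR feedback]
\label{thm:exact}
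Let $\epsilon\in(0,\frac1{\sqrt8}]$ and $\delta\in(0,\frac14]$. The least
worst-case sample complexity of an $(\epsilon,\delta)$-PAC algorithm is
\[
\Theta\Big(\frac{n\ln(1/\delta)+k\ln k}{m\epsilon^2}\Big).
\]
\end{thm}

\begin{proof}
By Theorems~\ref{thm:lb} and~\ref{thm:ub}, it suffices to show that each
$(\epsilon,\delta)$-PAC algorithm needs
$\Omega\big(\frac{k\ln n}{m\epsilon^2}\big)$ rounds in expectation on some
instance. Take $\btheta$ and $\btheta^a$ from the proof of Theorem~\ref{thm:lb}.
Some $a\ne1$ has $y=Pr_\btheta(I=a)\le\frac1{4(n-1)}$, whereas
$x=Pr_{\btheta^a}(I=a)\ge\frac34$. Since binary entropy is at most $\ln2$,
\[
kl(x,y)\ \ge\ x\ln\tfrac1y-\ln2\ \ge\ \tfrac34\ln(n-1)+\tfrac12\ln2
\ \ge\ \tfrac12\ln n .
\]
In $\btheta^a$, item $a$ has weight $R^2\le34$ and every weight is at least $1$.
If $m\le k/2$, each draw is from at least $k/2$ items, so any round lists $a$
with probability at most $68m/k$. If $m>k/2$, that bound is trivial. Hence
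$\E_{\btheta^a}[W_a]\le\frac{68m}k\,\E_{\btheta^a}[\tau]$, and we may assume the
right side is finite. Apply Lemma~\ref{lem:info} from $\btheta^a$ to $\btheta$,
that is, with $\lambda=R^{-2}$, and with $\cE=\{I=a\}$. By \eqref{eq:R},
\[
\tfrac12\ln n\ \le\ 256\epsilon^2\cdot\frac{68m}k\,\E_{\btheta^a}[\tau].
\qedhere
\]
\end{proof}

\begin{rem}
For $n=O(k)$ the rate is $\Theta\big(\frac n{m\epsilon^2}\ln\frac k\delta\big)$,
as \citet{SG19} conjectured. For $n\ge k\ln k$ it is
$\Theta\big(\frac n{m\epsilon^2}\ln\frac1\delta\big)$, so there their original
lower bound is already tight. In particular the conjecture fails for $n=k^2$ and
$\delta=\frac14$ as $k\to\infty$.
\end{rem}

\section{Conclusion and Future Directions}

The PAC sample complexity of battling bandits in the PL model follows from two
facts about lists. The heaviest of $k$ items is listed with probability at least
$m/k$, which gives the upper bound. A round lists only $m$ items, and information
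about an item is bounded by its listings, which gives the lower bound.

\medskip
\noindent\textbf{Future Directions.} We chose the schedule of
Algorithm~\ref{alg:hf} to keep the proof short, and the resulting constant is
large. It would be useful to reach the same rate with a small constant. It is
also natural to ask whether playing matches side by side removes the factor
$\ln k$ from the leading term of the bounds of \citet{SG20a,SG20b}.

\end{document}
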